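\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{natbib}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
\Large \bf The computational price of unknown level sets in multivariate density estimation
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Counting observations along the level sets of a density has been proposed as a way of making multivariate density estimation behave like a univariate problem (see \cite{cfgk}). We determine when this can be done in polynomial time if the level sets are unknown. Let $f=g\circ G$ be a density on $[0,1]^d$, with $d$ fixed, $g$ Lipschitz and $G$ of smoothness $\beta$. The univariate rate $n^{-2/3}$ is known to be minimax as soon as $\beta\geq d$. We construct a polynomial-time estimator that attains it when $\beta>2d-1$. For $d\geq3$ and $\beta<2d-1$ we prove that no polynomial-time estimator attains it, assuming the planted clique conjecture for partite hypergraphs. Between the two thresholds, the best exponent in polynomial time is found exactly. H\"older links are also treated, and the lower bound is proven without any conjecture for estimators of low degree.
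\end{abstract}

\section{Introduction}

A Lipschitz density on $[0,1]^d$ cannot in general be estimated with mean integrated squared error smaller than $n^{-2/(2+d)}$, which is slow even in moderate dimensions. Against this curse of dimensionality, \cite{cfgk} propose to estimate $f(x)$ by counting the observations that fall near the level set through $x$. One subsample locates that set, and another provides the count. They observe that the problem would be univariate if the level sets were known, and they expect a loss of efficiency otherwise. Their theory does not measure this loss; in their central limit theorem, for instance, the size of the first subsample is sent to infinity first. Since they also seek a method that can be computed, their proposal leads to the following question. \emph{When can a polynomial-time estimator do as well as one that knows the level sets?}

Some regularity of the level sets is needed, or else the $d$-dimensional lower bound applies. We assume that $f$ is constant on the level sets of an unknown function $G$ of smoothness $\beta>1$. That is, $f=g\circ G$, with an unknown link $g$ of smoothness $\gamma\leq1$. All the rates below have the form $n^{-2\gamma/(2\gamma+t)}$ for an effective dimension $t$. If $G$ is known, then $t=1$. If $G$ is unknown and computing time is unlimited, then $t=\max\{1,d/\beta\}$. We show that in polynomial time the effective dimension is $\max\{1,d_*\}$, where
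\begin{equation}\label{dstar}
d_*=\frac12+\frac{2d-1}{2\beta}.
\end{equation}
The upper bound holds for all values of the parameters. The lower bound rests on a planted clique conjecture and holds when $d_*<\min\{d/2,2\gamma\}$. For Lipschitz links and $d\geq3$, this includes every $\beta\geq d$. For example, if $d=\beta=3$ and $\gamma=1$, the minimax exponent is $2/3$, the best exponent in polynomial time is $3/5$, and ignoring the level sets gives $2/5$. There are two ideas in the proofs.

\begin{itemize}
\item[1)] On a small cube, $G$ is close to a polynomial, and the values of $f$ across its level sets form a vector of some length $D$. Estimating this vector costs $D/n$, but deciding whether two cubes carry the same vector costs only about $\sqrt D/n$. Pieces of level sets can therefore be matched across cubes before the density is known on any of them. Cubes are compared in pairs, so the search is polynomial.

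\item[2)] A planted clique can be hidden in a smooth function of $d$ variables. We write the slope of the level sets in a large base and let each spatial scale set one digit. The density then becomes a linear image of a sparse tensor of rank one. By shifting the grids of the different scales against each other, we make this linear map lose almost none of the signal-to-noise ratio.
\end{itemize}

Univariate rates for densities with structured level sets go back to \cite{stute}, for ellipsoids, and to \cite{flm}, for the contours of a depth. The model $g\circ G$ was studied by \cite{jlt} under the supremum norm. For integrated losses its rate follows from \cite{bb}, who select among exponentially many models. In regression it also follows from \cite{sh}, who considers approximate global minimisers of the empirical risk over deep networks; see also \cite{hm}. No polynomial-time algorithm is provided for the estimators of \cite{bb} and \cite{sh}. Our lower bound shows that, under the conjecture, none exists in general.

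Idea 1) combines non-local means \citep{bcm} with the classical fact that quadratic functionals are easier to estimate than functions \citep{br}. Reductions from planted clique were brought into statistics by \cite{ber}, and hypergraphs were used for tensor problems by \cite{zx} and \cite{bre}. We borrow the passage from bits to Gaussian variables from \cite{mw}, and the use of a random rotation from \cite{bbh}. Shifted grids are familiar from the superposition theorem of \cite{kol}. Computational gaps are also known for single-index models, see \cite{dam}, where they are caused by a growing dimension. Here the dimension is fixed.

Section \ref{notat} contains the notation. In Section \ref{est} we define the estimator, give its rate (Subsection \ref{rate}) and state the lower bounds (Subsections \ref{opti} and \ref{low}). Section \ref{models} describes the densities on which the lower bounds are based, and Section \ref{final} lists what remains open. All proofs are in the Appendix.

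\section{Notation}\label{notat}

Let $d\geq2$, and let $\mu$ be the Lebesgue measure on $[0,1]^d$. We write $\|\cdot\|_2$ for the $L^2$ norm, and $|\cdot|$ for the Euclidean norm of a vector, the cardinality of a set or the order of a multi-index. For $\alpha>0$, let $\alpha_0$ be the largest integer strictly smaller than $\alpha$. Then $\|u\|_{(\alpha)}$ is the maximum of the supremum norms of the derivatives of $u$ of orders $0,\dots,\alpha_0$ and of the $(\alpha-\alpha_0)$-H\"older constants of those of order $\alpha_0$. Given $\gamma>0$, $\beta>1$ and $L\geq2$, define
$$
\mathcal F=\big\{f=g\circ G:\ f\text{ is a density on }[0,1]^d,\ \|g\|_{(\gamma)}\leq L,\ \|G\|_{(\beta)}\leq L\big\},
$$
where $G:[0,1]^d\to\mathbb R$ and $g:\mathbb R\to\mathbb R$. The link need not be monotone, and $G$ may have critical points or flat parts. For an estimator $\hat f$ built from an iid sample $X_1,\dots,X_n$ with density $f$, put
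$$
\mathcal R_n(\hat f)=\sup_{f\in\mathcal F}\E\|\hat f-f\|_2^2,\qquad r(t)=\frac{2\gamma}{2\gamma+t}.
$$
We recall that, for $\gamma\leq1$,
\begin{equation}\label{minimax}
\inf_{\hat f}\mathcal R_n(\hat f)\asymp n^{-r(\max\{1,d/\beta\})};
\end{equation}
compare \cite{bb} and \cite{sh}. The upper bound holds because the $\epsilon$-entropy of $\mathcal F$ in the supremum norm is $O(\epsilon^{-1/\gamma}+\epsilon^{-d/(\beta\gamma)})$. The lower bound is Assouad's lemma, applied once with $G(x)=x_1$, and once with $G$ a sum of odd bumps and $g(t)=1+\mathrm{sign}(t)|t|^\gamma/2$ near $0$.

An estimator is \emph{polynomial-time} if a possibly randomised algorithm constructs it, and then evaluates it at any given point, in $n^{O(1)}$ operations. Real arithmetic and draws of uniform or Gaussian variables are counted as single operations. The exponent of the running time and the constants $c,C>0$ may depend on $d,\gamma,\beta,L$. The constants may change from line to line.

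\section{The matched estimator}\label{est}

Let $\gamma\leq1$ and let $n$ be large. With $d_*$ as in \eqref{dstar}, put
$$
K=\big\lceil n^{1/(2\gamma+\max\{1,d_*\})}\big\rceil,\qquad \rho=\frac1{\lceil K^{1/\beta}\rceil},\qquad
b=\begin{cases}2&\text{if }d_*\geq1,\\ \lceil K^{(1-d_*)/4}\rceil&\text{if }d_*<1.\end{cases}
$$
Divide $[0,1]^d$ into cubes $Q$ of side $\rho$ and centre $x_Q$. Let $\mathcal P_Q$ be the set of polynomials
$$
P(x)=\sum_{|\nu|<\beta}q_\nu\Big(\frac{x-x_Q}{\rho}\Big)^\nu,\qquad q_\nu\in K^{-1}\mathbb Z,\quad |q_\nu|\leq L\rho^{|\nu|}.
$$
So that volumes can be found by counting, divide each $Q$ into $n^{3d}$ equal subcubes, and let $\tilde x$ be the centre of the one containing $x$. The \emph{atoms} of $(Q,P)$ are the sets
$$
A_i(Q,P)=\{x\in Q:\lfloor KP(\tilde x)\rfloor=i\},\qquad i\in\mathbb Z.
$$
They are empty unless $|i|\leq CK$. If $D$ is the largest number of non-empty atoms of a pair $(Q,P)$, then $D\leq CK\rho$.

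Round the Taylor coefficients of $G$ at $x_Q$ towards zero. This gives $P_Q^*\in\mathcal P_Q$ with $|G-P^*_Q|\leq C/K$ on $Q$. Hence, for a known constant $c_0$,
\begin{equation}\label{approx}
|f-g(i/K)|\leq\zeta:=c_0K^{-\gamma}\quad\text{on }A_i(Q,P_Q^*).
\end{equation}

A $b$-adic interval is a set $\{ub^t,\dots,(u+1)b^t-1\}$, with integers $u$ and $t\geq0$. A \emph{strip} is a triple $S=(Q,P,I)$, with $P\in\mathcal P_Q$ and $I$ a $b$-adic interval, whose atoms $A_i(S)=A_i(Q,P)$ satisfy
$$
v_S:=\min_{i\in I}\mu(A_i(S))\geq n^{-2},\qquad \max_{i\in I}\mu(A_i(S))\leq4v_S.
$$
Its \emph{profile} $p_S\in\mathbb R^I$ is the vector of the averages of $f$ over these atoms. We denote by $e(Q,P)$ the distance in $L^2(Q)$ from $f$ to the functions that are constant on each atom of $(Q,P)$.

\subsection{Comparing strips}

Split the sample into $\mathcal D$, of size $\lfloor n/2\rfloor$, and $\mathcal E_l$, of size $l=\lceil n/2\rceil$. From $\mathcal D$ form $N=2\lceil c_1\log n\rceil+1$ pairs of groups, all disjoint and of size $k=\lfloor n/(4N)\rfloor$. For one pair, let $\hat\pi,\hat\pi'$ be the two empirical measures. Let $\hat p_S=(\hat\pi(A_i(S))/\mu(A_i(S)))_{i\in I}$, and define $\hat p'_S$ likewise. Let $W(Q,P)=\sum_A\hat\pi(A)\hat\pi'(A)/\mu(A)$, the sum being over the non-empty atoms of $(Q,P)$. Taking medians over the $N$ pairs, define
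\begin{align*}
U_Q(P,P')&=\operatorname{median}\big\{W(Q,P')-W(Q,P)\big\},\\
T(S,S')&=\operatorname{median}\big\langle\hat p_S-\hat p_{S'},\ \hat p'_S-\hat p'_{S'}\big\rangle,
\end{align*}
for $P,P'\in\mathcal P_Q$ and for strips $S,S'$ with the same interval $I$. Put $\delta=24L\sqrt D/k$.

\begin{lem}\label{tests}
If $c_1$ is large enough, then with probability at least $1-1/n$ the following hold for all $Q,P,P'$ and all $S,S'$ with the same interval. Here $e=e(Q,P)$ and $e'=e(Q,P')$.
\begin{align}
\big|U_Q(P,P')-(e^2-e'^2)\big|&\leq\tfrac12(e^2+e'^2)+\delta,\label{testU}\\
\big|T(S,S')-|p_S-p_{S'}|^2\big|&\leq\tfrac12|p_S-p_{S'}|^2+\delta/\min\{v_S,v_{S'}\}.\label{testT}
\end{align}
\end{lem}

Call $P\in\mathcal P_Q$ \emph{admissible} if $U_Q(P,P')\leq\frac32\zeta^2\rho^d+\delta$ for all $P'\in\mathcal P_Q$. Say that $S'$ \emph{matches} $S$ if they have the same interval $I$, and
$$
v_{S'}\geq v_S/b,\qquad T(S,S')\leq6\zeta^2|I|+\delta/\min\{v_S,v_{S'}\}.
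$$
Every strip matches itself. In each cube that has strips matching $S$, choose one with the largest $v_{S'}$. Let $\mathcal M(S)$ be the set of chosen strips, and define
$$
V_S=\sum_{S'\in\mathcal M(S)}v_{S'},\qquad \operatorname{cost}(S)=b\delta+\frac{|I|v_S}{nV_S}.
$$

A \emph{cover} of $(Q,P)$ is a family of strips $(Q,P,I)$ whose intervals are disjoint and contain every $i$ with $\mu(A_i(Q,P))\geq3n^{-2}$. For each $Q$, select an admissible $P$ and a cover of $(Q,P)$ of least total cost. For a selected strip $S=(Q,P,I)$, $i\in I$ and $x\in A_i(S)$, the \emph{matched estimator} is
\begin{equation}\label{fhat}
\hat f_{\rm mat}(x)=\min\Bigg\{L,\ \frac1{V_S}\sum_{S'\in\mathcal M(S)}v_{S'}\frac{|\mathcal E_l\cap A_i(S')|}{l\,\mu(A_i(S'))}\Bigg\}.
\end{equation}
It is zero at all other points, including on any cube with no admissible polynomial.

\begin{rem}
The set $B(x)=\bigcup_{S'\in\mathcal M(S)}A_i(S')$ is our estimate of a neighbourhood of the level set through $x$. If the atoms of each strip have equal volumes, the average in \eqref{fhat} is $|\mathcal E_l\cap B(x)|/(l\mu(B(x)))$, which is the ratio used in \cite{cfgk}. The difference lies in the construction of $B(x)$, which uses no preliminary estimator of $f$.
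\end{rem}

\subsection{Rate of convergence}\label{rate}

The next lemma shows that a few strips suffice to cover a cube. It is the reason why no condition on the critical points of $G$ is needed.

\begin{lem}\label{cover}
Let $\lambda=\log n/\log b$. Every pair $(Q,P)$ has a cover with at most $Cb\lambda\log n$ strips.
\end{lem}

\begin{theo}\label{upper}
Let $0<\gamma\leq1$ and $\beta>1$. The estimator $\hat f_{\rm mat}$ is polynomial-time, and
$$
\mathcal R_n(\hat f_{\rm mat})\leq\begin{cases}C\,n^{-r(1)}&\text{if }\beta>2d-1,\\ C\,n^{-r(d_*)}\log^3n&\text{if }\beta\leq2d-1.\end{cases}
$$
\end{theo}

\subsection{Optimality}\label{opti}

For $1<\beta<2d-1$ we have $d_*>\max\{1,d/\beta\}$, so the rate in Theorem \ref{upper} is slower than \eqref{minimax} by a power of $n$. We now show that this loss is unavoidable in polynomial time.

\subsubsection{Assumptions}

Fix $s\geq3$, and consider $\ell m$ vertices divided into $\ell$ known parts of size $m$. Under the null hypothesis, each set of $s$ vertices is a hyperedge with probability $1/2$, independently. Under the alternative, one vertex is also drawn uniformly from each part, and all sets of $s$ drawn vertices are made hyperedges.

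\begin{itemize}
\item[H1] For every $s\geq3$, and along every sequence with $m\to\infty$ and $\ell/m\to0$, no randomised test running in time $m^{O(1)}$ has both error probabilities tending to $0$.
\end{itemize}

This is the partite hypergraph planted clique conjecture of \cite{bre}. The condition $\ell/m\to0$ says that the clique is of smaller order than the square root of the number of vertices. We only use H1 with $\ell\leq m^{1-c}$.

\begin{theo}\label{lower}
Assume H1. Let $\gamma>0$, $d_*<\min\{d/2,2\gamma\}$ and $\alpha>r(d_*)$. Then no polynomial-time estimator satisfies $\mathcal R_n(\hat f)=O(n^{-\alpha})$.

The same is true in regression with uniform design on $[0,1]^d$ and $N(0,1)$ errors, for the class of regression functions $g\circ G$ with $\|g\|_{(\gamma)}\leq L$ and $\|G\|_{(\beta)}\leq L$.
\end{theo}

Let $\alpha_{\rm poly}$ be the supremum of those $\alpha$ for which some polynomial-time estimator has $\mathcal R_n=O(n^{-\alpha})$. The following corollary answers the question of the Introduction.

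\begin{cor}\label{main}
Assume H1, and let $d\geq3$ and $0<\gamma\leq1$.
\begin{itemize}
\item[1)] If $d_*<\min\{d/2,2\gamma\}$, then $\alpha_{\rm poly}=r(\max\{1,d_*\})$. In particular, for $\gamma=1$ and $d\leq\beta\leq2d-1$ the minimax exponent is $2/3$, whereas
$$\alpha_{\rm poly}=\frac{4\beta}{5\beta+2d-1}.$$
\item[2)] Let $\gamma>1/2$ and $\beta>1$. The minimax exponent equals the univariate exponent $r(1)$ if and only if $\beta\geq d$, whereas $\alpha_{\rm poly}=r(1)$ if and only if $\beta\geq2d-1$.
\end{itemize}
\end{cor}

\begin{rem}
The regression class in Theorem \ref{lower} is a composition class with two layers in the sense of \cite{sh}. Under H1, therefore, no polynomial-time training algorithm attains the rates of that paper over all composition classes. This already fails for three covariates, with $\beta=3$ and $\gamma=1$.
\end{rem}

\subsection{An unconditional bound}\label{low}

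An estimator has \emph{degree} at most $\Delta$ if it is a sum of terms that each depend on at most $\Delta$ observations. The terms are arbitrary $L^2$-valued functions, square integrable under the uniform distribution. Kernel and projection estimators have degree one, and $U$-statistics of order $\Delta$ have degree at most $\Delta$. Bounded degree is a common substitute for bounded running time, see \cite{hop} and \cite{kun}. For these estimators we need neither H1 nor the condition $d_*<2\gamma$.

\begin{theo}\label{degree}
Let $\gamma>0$, $d_*<d/2$ and $\alpha>r(d_*)$. There is $c>0$ such that, for all large $n$, every estimator of degree at most $n^c$ satisfies $\mathcal R_n(\hat f)\geq n^{-\alpha}$.
\end{theo}

\section{Models used for the lower bounds}\label{models}

The condition $d_*<d/2$ is equivalent to $d/(d-1)<\beta-1$. Fix a rational number $\omega$ strictly between these two values, and a large integer $J$. Put $\kappa=(1+\omega)/\beta<1$. From now on constants may depend on $\omega$ and $J$. The asymptotic parameter is an even integer $R\to\infty$. The letters $K,\rho,D,k$ are given new values, although the first three keep their roles:
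\begin{gather*}
\rho=R^{-J},\qquad K=R^{\beta(J+1)},\qquad B=\lceil R^\omega\rceil,\qquad k=R^d,\qquad m=B^{d-1},\\
J'=\Big\lfloor\frac{(\beta-1)J}{d+\omega(d-1)}\Big\rfloor,\qquad D=(km)^{J'},\qquad \epsilon=\frac{K^{-\gamma}}{\log K}.
\end{gather*}
For large $R$ we have $k\leq m^{1-c}$ and $D\leq K\rho$.

\medskip
\noindent\textbf{The level sets.} Write $x=(x_1,y)$, with $y\in[0,1]^{d-1}$. For $j=1,\dots,J$, the \emph{walls} of scale $j$ are the hyperplanes on which one coordinate equals an odd multiple of $R^{-j}/2$. They cut the space into cubes with centres $R^{-j}z$, $z\in\mathbb Z^d$. For $x$ in such a cube, let $y_j(x)$ be the last $d-1$ coordinates of the centre, and define the \emph{label}
$$c_j(x)=z\bmod R\ \in\ \mathcal C:=(\mathbb Z/R\mathbb Z)^d.$$
Let $\tau_j=\frac14\rho R^{\kappa(J-j)}\leq R^{-j}/4$. Choose a smooth function $\chi_j$, with values in $[0,1]$, that vanishes near the walls of scale $j$ and equals $1$ at distance at least $\tau_j$ from them. We take its derivatives of order $t$ to be $O(\tau_j^{-t})$.

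Let $\mathcal A=\{0,\dots,B-1\}^{d-1}$, so that $|\mathcal C|=k$ and $|\mathcal A|=m$. For $a\in\mathcal A^J$, put
\begin{equation}\label{Ga}
G_a(x)=x_1+\frac1{K\rho}\sum_{j=1}^JB^{J-j}\chi_j(x)\langle a_j,y-y_j(x)\rangle.
\end{equation}
An \emph{assignment} is a list $\ba=(\ba_1,\dots,\ba_J)$ of maps from $\mathcal C$ to $\mathcal A$. We define $G_\ba(x)$ by \eqref{Ga}, with $a_j$ replaced by $\ba_j(c_j(x))$. Away from the walls, $\ba_j(c_j(x))$ is thus the $j$th digit of the slope.

\medskip
\noindent\textbf{The link.} Let $\psi_0\neq0$ be smooth with support in $(0,1)$, and let $\psi$ be its derivative of order $d-1$. For $i\in\mathbb Z/D\mathbb Z$ and $\theta\in\mathbb R^D$, put
$$
\Psi_i(t)=\sum_{i'\equiv i\bmod D}\psi(Kt-i'),\qquad \Theta=\sum_i\theta_i\Psi_i,\qquad h=\Theta\circ G_\ba.
$$
With $\Phi$ the standard normal distribution function, the two models are
\begin{equation}\label{twomodels}
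f^{(1)}=\frac{\Phi(\epsilon h)}{\int\Phi(\epsilon h)\,d\mu},\qquad f^{(2)}=1+\epsilon\Big(h-\int h\,d\mu\Big).
\end{equation}

\begin{lem}\label{member}
Suppose that $|\theta|^2=D$ and $\max_i|\theta_i|\leq(\log K)^{2/3}$. Uniformly in such $\theta$ and in $\ba$, we have $\|G_\ba-x_1\|_{(\beta)}\to0$ and $\|\epsilon\Theta\|_{(\gamma)}\to0$. For large $R$, both densities in \eqref{twomodels} belong to $\mathcal F$, and each of $\|\epsilon h\|_2$, $\|f^{(1)}-1\|_2$ and $\|f^{(2)}-1\|_2$ is at least $c_2\epsilon$, for a constant $c_2>0$.
\end{lem}

\noindent\textbf{The tensor.} For $i\in\mathbb Z/D\mathbb Z$, $c\in\mathcal C^J$ and $a\in\mathcal A^J$, define
$$
\phi_{i,c,a}(x)=\Psi_i(G_a(x))\prod_{j=1}^J\ind\{c_j(x)=c_j\},\qquad w^{\theta,\ba}_{i,c,a}=\theta_i\prod_{j=1}^J\ind\{a_j=\ba_j(c_j)\}.
$$
The functions $\phi_{i,c,a}$ do not depend on $(\theta,\ba)$, and
\begin{equation}\label{linear}
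h=\sum_{i,c,a}w^{\theta,\ba}_{i,c,a}\,\phi_{i,c,a}.
\end{equation}
Let $\Gamma$ be the largest eigenvalue of their Gram matrix in $L^2(\mu)$. Up to $m^J$ of these functions overlap at a point. The main lemma says that only $O(\log J)$ of the $J$ scales contribute a factor $m$ to $\Gamma$.

\begin{lem}\label{gram}
For large $R$, $\Gamma\leq Cm^{J_0}\rho^d/D$, where $J_0=d\big(2+\log J/\log(1/\kappa)\big)$. Consequently, given $\eta>0$, one can choose $\omega$ and $J$ such that, for large $R$,
\begin{equation}\label{choice}
\Gamma m^{J'}\leq K^{-d_*+\eta},\qquad m^{J+J'}\leq K^{d_*+\eta}.
\end{equation}
\end{lem}

\section{Final Remarks}\label{final}

\begin{itemize}
\item[1)] For Lipschitz links and $d\geq3$ there are three regimes. Not knowing the level sets worsens the exponent of every estimator if $\beta<d$, only that of polynomial-time estimators if $d\leq\beta<2d-1$, and neither if $\beta\geq2d-1$. The middle statement is conditional on H1. Theorems \ref{upper} and \ref{degree} are unconditional.
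\item[2)] Our lower bounds come from testing against the uniform density. A chi-squared test detects any $\gamma$-smooth alternative at squared distance of order $n^{-r(d/2)}$ \citep{aps}, so this approach cannot reach $d_*>d/2$. In particular, we do not know whether there is a gap for $d=2$.
\item[3)] Theorem \ref{lower} also applies to $\gamma>1$, where the minimax exponent is $\min\{r(1),2\beta/(2\beta+d)\}$. Under its hypotheses it gives a gap whenever $\beta<2d-1$ and $\gamma<(\beta+2d-1)/(2d)$. We have no matching upper bound in that case.
\item[4)] The links in Section \ref{models} oscillate. The lower bounds say nothing about the smaller class of monotone links.
\item[5)] The matched estimator uses $\gamma$, $\beta$ and $L$, and the exponent of its running time grows with the number of coefficients of $P$. We make no claim about its practical performance.
\end{itemize}

\section{Appendix}

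\textit{Proof of Lemma \ref{tests}}

Let $\xi,\xi'$ be iid random vectors with mean $p$ and covariance $\Sigma\preceq\sigma^2\mathrm{Id}$, and let $H$ be symmetric. Then $\langle\xi,H\xi'\rangle$ has mean $\langle p,Hp\rangle$ and variance
$$
2\langle Hp,\Sigma Hp\rangle+\operatorname{tr}(H\Sigma H\Sigma)\leq2\sigma^2|Hp|^2+\sigma^4\operatorname{tr}H^2.
$$
By the inequalities of Chebyshev and Hoeffding, with probability at least $1-\exp(-N/8)$ the median of $N$ independent copies differs from the mean by at most
\begin{equation}\label{med}
2\sqrt2\,\sigma|Hp|+2\sigma^2\sqrt{\operatorname{tr}H^2}.
\end{equation}
We use $2\sqrt2\sigma u\leq u^2/2+4\sigma^2$ twice.

For \eqref{testU}, work in the subspace of $L^2(Q)$ spanned by the indicators of the atoms of $P$ and of $P'$. Let $\xi$ be the empirical projection estimator of $f$ on this subspace. Since $f\leq L$, we can take $\sigma^2=L/k$. Let $H=\Pi'-\Pi$, where $\Pi$ and $\Pi'$ are the projections on the functions constant on the atoms of $P$ and of $P'$. Then $\langle\xi,H\xi'\rangle=W(Q,P')-W(Q,P)$, and
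$$\langle p,Hp\rangle=e^2-e'^2,\qquad |Hp|\leq e+e',\qquad\operatorname{tr}H^2\leq2D.$$
So \eqref{med} is at most $(e^2+e'^2)/2+11L\sqrt D/k$.

For \eqref{testT}, take $\xi=\hat p_S-\hat p_{S'}$ and $H=\mathrm{Id}$. The covariance of $\hat p_S$ is at most $L/(kv_S)$ times the identity, so we can take $\sigma^2=4L/(k\min\{v_S,v_{S'}\})$. Since $|I|\leq D$, \eqref{med} is at most $|p_S-p_{S'}|^2/2+6\sigma^2\sqrt D$, as required.

There are $n^{O(1)}$ statistics, so a union bound finishes the proof.

\bigskip
\noindent\textit{Proof of Lemma \ref{cover}}

We use two published results. First, the volume of the fibres of a bounded semialgebraic family is a polynomial in globally subanalytic functions of the parameters and their logarithms \citep{clr}. Hence it is definable in the structure $\mathbb R_{\rm an,exp}$. Second, this structure is o-minimal \citep{dmm}. Hence the members of a definable family of subsets of $\mathbb R$ are unions of a bounded number of intervals.

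Apply this to $F(P,t,u)=\mu\{x\in[0,1]^d:t\leq P(x)<t+u\}$, where $P$ has degree less than $\beta$ and its coefficients are among the parameters. Every set $\{t:v\leq F(P,t,u)<2v\}$ is then a union of at most $C$ intervals, with $C$ independent of $P,u,v$.

Let $\bar v_i=\mu\{x\in Q:\lfloor KP(x)\rfloor=i\}$. After rescaling $Q$, we find that each of the $O(\log n)$ non-empty sets
$$\{i:2^jn^{-2}\leq\bar v_i<2^{j+1}n^{-2}\},\qquad j\geq1,$$
is a union of at most $C$ intervals of integers. Each of these has length at most $Cn$. It is therefore a disjoint union of at most $Cb\lambda$ maximal $b$-adic intervals, because there are fewer than $2b$ of each length.

The set defining $\bar v_i$ meets every line parallel to an axis in a bounded number of intervals. Applying the midpoint rule one coordinate at a time gives $|\mu(A_i(Q,P))-\bar v_i|\leq Cn^{-3}$. For large $n$, the $b$-adic intervals found above therefore define strips, and they contain every $i$ with $\mu(A_i(Q,P))\geq3n^{-2}$.

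\bigskip
\noindent\textit{Proof of Theorem \ref{upper}}

There are $n^{O(1)}$ cubes, subcubes, polynomials and strips. So all volumes, statistics and costs can be computed in polynomial time. The cost of a strip does not depend on what is selected in other cubes. For each $(Q,P)$, a cheapest cover is then found by dynamic programming along the ordered indices $i$.

Condition on $\mathcal D$, and suppose that the conclusions of Lemma \ref{tests} hold. The complementary event contributes at most $L^2/n$ to the risk. We ignore the truncation at $L$, which can only reduce the error.

\emph{The risk is bounded by the cost.} By \eqref{approx}, $e(Q,P^*_Q)^2\leq\zeta^2\rho^d$, so \eqref{testU} shows that $P_Q^*$ is admissible. If $P$ is admissible, \eqref{testU} with $P'=P_Q^*$ gives
\begin{equation}\label{within}
e(Q,P)^2\leq6\zeta^2\rho^d+4\delta.
\end{equation}
Let $S$ be a selected strip. By \eqref{testT}, every $S'\in\mathcal M(S)$ satisfies
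$$|p_S-p_{S'}|^2\leq12\zeta^2|I|+4b\delta/v_S.$$
Let $\hat f_i$ be the value of the estimator on $A_i(S)$. The mean of the vector $(\hat f_i)_{i\in I}$ is a convex combination of the $p_{S'}$, so its squared distance to $p_S$ obeys the same bound. The atoms $A_i(S')$, $S'\in\mathcal M(S)$, lie in different cubes. Hence
$$
\operatorname{Var}(\hat f_i)\leq\frac L{lV_S^2}\sum_{S'\in\mathcal M(S)}\frac{v_{S'}^2}{\mu(A_i(S'))}\leq\frac L{lV_S}.
$$
Since $\mu(A_i(S))\leq4v_S$, it follows that
\begin{equation}\label{between}
\sum_{i\in I}\mu(A_i(S))\,\E(\hat f_i-p_{S,i})^2\leq48\zeta^2|I|v_S+C\operatorname{cost}(S).
\end{equation}
The atoms of $Q$ outside the cover contribute at most $3L^2Dn^{-2}\leq C\delta$. Also, the numbers $|I|v_S$ add up to at most $1$ over all selected strips. Pythagoras' theorem, \eqref{within} and \eqref{between} now give
\begin{equation}\label{riskcost}
\E\big[\|\hat f_{\rm mat}-f\|_2^2\,\big|\,\mathcal D\big]\leq C\Big(\zeta^2+\rho^{-d}\delta+\sum_{S\text{ selected}}\operatorname{cost}(S)\Big).
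\end{equation}

\emph{There is a cheap selection.} Let $\mathcal S^*$ consist of the strips in the covers of the pairs $(Q,P^*_Q)$ given by Lemma \ref{cover}. Since each $P_Q^*$ is admissible, the sum in \eqref{riskcost} is at most the total cost of $\mathcal S^*$. Moreover, $|\mathcal S^*|\leq C\rho^{-d}b\lambda\log n$.

Fix $I$. The strips of $\mathcal S^*$ with interval $I$ lie in different cubes. Group them by the value of $\lfloor\log_bv_S\rfloor$; there are at most $C\lambda$ groups. If $S$ and $S'$ are in the same group, then $v_{S'}\geq v_S/b$, and $|p_S-p_{S'}|^2\leq4\zeta^2|I|$ by \eqref{approx}. So $S'$ matches $S$, by \eqref{testT}. Thus $V_S$ is at least the sum of $v_{S'}$ over the group, and the sum of $v_S/V_S$ over the group is at most $1$.

The intervals $I$ have at most $C\lambda$ different lengths. Those of a given length are disjoint and contained in $[-CK,CK]$. Therefore
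$$
\sum_{S\in\mathcal S^*}\operatorname{cost}(S)\leq C\rho^{-d}\delta\,b^2\lambda\log n+C\lambda^2K/n.
$$
Finally, $\rho^{-d}\delta\leq C\rho^{-d}\sqrt{K\rho}\,\log n/n\leq CK^{d_*}\log n/n$. Hence
$$
\mathcal R_n(\hat f_{\rm mat})\leq C\Big(K^{-2\gamma}+\frac{b^2\lambda K^{d_*}\log^2n}{n}+\frac{\lambda^2K}{n}\Big).
$$
If $\beta>2d-1$, then $d_*<1$, $\lambda$ is bounded and $b^2K^{d_*}\leq CK^{(1+d_*)/2}$. The bound is then $Cn^{-r(1)}$. Otherwise $b=2$ and $\lambda\leq C\log n$, and the bound is $Cn^{-r(d_*)}\log^3n$.

\bigskip
\noindent\textit{Proof of Lemma \ref{member}}

The $j$th term of $G_\ba-x_1$ is smooth, because $\chi_j$ vanishes near the walls where $c_j$ and $y_j$ jump. Its derivatives of order $t$ are at most $CB^{J-j+1}R^{J-j}K^{-1}\tau_j^{-t}$. By interpolation, its $\|\cdot\|_{(\beta)}$ norm is at most
$$
C\,\frac{R^{\omega}R^{(1+\omega)(J-j)}}{K\rho^\beta R^{\kappa\beta(J-j)}}=CR^{\omega-\beta}\to0.
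$$
The bumps in $\Theta$ have disjoint supports. So the derivatives of order $t$ of $\epsilon\Theta$ and of $\Phi(\epsilon\Theta)-1/2$ are at most $CK^{t-\gamma}(\log K)^{-1/3}$, and both functions tend to $0$ in $\|\cdot\|_{(\gamma)}$. Thus both densities have the form $g\circ G_\ba$ with $\|g-1\|_{(\gamma)}\to0$. They belong to $\mathcal F$ for large $R$.

For fixed $y$, the derivative of $x_1\mapsto G_\ba(x_1,y)$ lies in $[1/2,2]$. The function $\Theta$ has period $D/K\to0$, with mean $0$ and mean square $\int\psi^2$ over a period. A change of variable gives $\|h-u\|_2\geq c$ for every constant $u$. This settles $\epsilon h$ and $f^{(2)}$. For $f^{(1)}$, write $\int\Phi(\epsilon h)d\mu=\Phi(\epsilon u)$ with $|u|\leq\sup|h|$. Since $\epsilon\sup|h|\to0$, we have $|f^{(1)}-1|\geq c\epsilon|h-u|$.

\bigskip
\noindent\textit{Proof of Lemma \ref{gram}}

Divide $[0,1]^d$ into cubes $E$ of side $\rho/2$. No wall meets the interior of such a cube, so all $c_j$ and $y_j$ are constant there. The unit cube overlaps at most $2^d$ cubes of scale $1$ with a given label, and a cube of scale $j$ overlaps at most $2^d$ cubes of scale $j+1$ with a given label. So at most $C$ cubes $E$ share a label vector $c$. It is therefore enough to prove that, for every $E$ and all real numbers $w_{i,a}$,
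\begin{equation}\label{local}
\int_E\Big(\sum_{i,a}w_{i,a}\Psi_i(G_a(x))\Big)^2dx\leq Cm^{J_0}\frac{\rho^d}D\sum_{i,a}w_{i,a}^2.
\end{equation}

\emph{Few scales have a wall near $E$.} Call $j$ \emph{bad} if a wall of scale $j$ is within distance $\tau_j$ of $E$, and \emph{good} otherwise. Suppose that $j<j'$ are bad because of two parallel walls. The distance between these walls is at most
$$\tau_j+\tau_{j'}+\rho/2\leq\rho R^{\kappa(J-j)}.$$
Since $R$ is even, the first wall lies at an integer multiple of $R^{-j'}$. So the distance is at least $R^{-j'}/2=\rho R^{J-j'}/2$. For large $R$, this forces $J-j'\leq\kappa(J-j)$. Each of the $d$ directions thus produces at most $2+\log J/\log(1/\kappa)$ bad scales, and there are at most $J_0$ in all.

Split the sum in \eqref{local} according to the digits $a_j$ at the bad scales. There are at most $m^{J_0}$ choices of these digits. By the Cauchy--Schwarz inequality, it suffices to prove \eqref{local} without the factor $m^{J_0}$ when they are fixed. We fix them from now on.

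\emph{The good scales give distinct frequencies.} At a good scale, $\chi_j=1$ on $E$. Hence, on $E$,
$$
G_a(x)=H(x)+t_a+\frac{\langle\nu_a,y\rangle}{K\rho},\qquad \nu_a=\sum_{j\text{ good}}B^{J-j}a_j\in\mathbb Z^{d-1}.
$$
Here $t_a$ is a constant, and $H$ is the sum of $x_1$ and the terms of the bad scales. The vectors $\nu_a$ are distinct, by uniqueness of expansions in base $B$. The proof of Lemma \ref{member} shows that $\partial H/\partial x_1\geq1/2$ and that $G_a(E)$ is an interval of length at most $\rho$.

Let $F_a$ be the sum of those bumps of $\sum_iw_{i,a}\Psi_i$ whose supports meet $G_a(E)$. Let $\tilde F_a$ be the same sum with $\psi_0$ in place of $\psi$. Since $D\leq K\rho$, each residue $i$ occurs at most $4K\rho/D$ times. Hence
\begin{equation}\label{Fa}
\int_{\mathbb R}(F_a^2+\tilde F_a^2)\leq C\frac\rho D\sum_iw_{i,a}^2.
\end{equation}
Write $E=E_1\times E'$, where $E'$ is the range of $y$. Substitute $t=H(x)$ for $x_1$, extend the integral to all $t$, and apply Plancherel's theorem in $t$. With a hat denoting the Fourier transform, the left-hand side of \eqref{local} is at most
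$$
C\int_{\mathbb R}\int_{E'}\Big|\sum_a\widehat{F_a}(\xi)\exp\Big(\mathrm i\xi t_a+\frac{\mathrm i\xi\langle\nu_a,y\rangle}{K\rho}\Big)\Big|^2dy\,d\xi.
$$
For $\xi\neq0$, the exponentials are orthogonal on every cube of side $2\pi K\rho/|\xi|$. Covering $E'$ by such cubes bounds the inner integral by
$$
\Big(\frac\rho2+\frac{2\pi K\rho}{|\xi|}\Big)^{d-1}\sum_a|\widehat{F_a}(\xi)|^2\leq C\rho^{d-1}\Big(1+\frac{K^{2(d-1)}}{|\xi|^{2(d-1)}}\Big)\sum_a|\widehat{F_a}(\xi)|^2.
$$
Because $\psi=\psi_0^{(d-1)}$, the quantity $(K/|\xi|)^{d-1}|\widehat{F_a}(\xi)|$ is the modulus of the Fourier transform of $\tilde F_a$. Integrating in $\xi$ and using \eqref{Fa} proves \eqref{local}.

\emph{Choice of the parameters.} For a quantity $u$ depending on $R$, write $\operatorname{ex}(u)=\lim_{R\to\infty}\log u/\log K$. Let $J\to\infty$ first, and then $\omega\downarrow d/(d-1)$. Since $J_0/J\to0$, we obtain
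\begin{gather*}
\operatorname{ex}(m^{J_0})\to0,\qquad \operatorname{ex}(\rho^{-d})\to\frac d\beta,\qquad \operatorname{ex}(m^J)\to\frac d\beta,\\
\operatorname{ex}(D)\to1-\frac1\beta,\qquad \operatorname{ex}(m^{J'})\to\frac12\Big(1-\frac1\beta\Big).
\end{gather*}
As $d_*=d/\beta+(1-1/\beta)/2$, both inequalities in \eqref{choice} follow.

\bigskip
\noindent\textit{Proof of Theorem \ref{lower}}

Suppose that $\hat f$ is polynomial-time and $\mathcal R_n(\hat f)=O(n^{-\alpha})$. Choose $\eta>0$ such that
$$d_*+\eta<2\gamma,\qquad \alpha(2\gamma+d_*-2\eta)>2\gamma.$$
Choose $\omega$ and $J\geq3$ as in Lemma \ref{gram}, and put
$$
n=\lfloor K^{2\gamma+d_*-2\eta}\rfloor,\qquad \Lambda=K^{2\gamma}m^{-J'}.
$$
Then $n^{-\alpha}=o(\epsilon^2)$. Consider the problem in H1 with $s=J+J'$ and with $\ell=sk$ parts of size $m$. We have $\ell/m\to0$, and $K$ and $n$ are polynomial in $m$. We construct a polynomial-time test whose errors tend to $0$.

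\emph{Step 1: an array of bits.} Divide the parts into $s$ groups of $k$ parts each. Identify the vertices of each group with $\mathcal C\times\mathcal A$, so that the parts are the sets $\{c\}\times\mathcal A$. Keep the hyperedge indicators of the sets that have one vertex in each group. Index the vertices from the last $J'$ groups jointly by $i\in\mathbb Z/D\mathbb Z$. This gives an array of bits indexed by $(i,c,a)$.

Under the null hypothesis the bits are independent and fair. Under the alternative, the clique determines an assignment $\ba$ and a vector $v\in\{0,1\}^D$ with $|v|^2=k^{J'}$. Given the clique, the bits with $w^{v,\ba}_{i,c,a}=1$ equal one, and the others are independent and fair.

\emph{Step 2: a Gaussian array.} Let $\varphi_0$ and $\varphi_1$ be the densities of $N(0,1)$ and $N(1/\log K,1)$. Replace each one by a draw from $\varphi_1$. Replace each zero by a draw from the density proportional to $(2\varphi_0-\varphi_1)_+$, obtained by rejection from $\varphi_0$ with at most $\lceil\log^2K\rceil$ trials. Each trial succeeds with probability at least $1/2$, and
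$$\int(\varphi_1-2\varphi_0)_+\leq\exp(-c\log^2K).$$
So a fair bit becomes $N(0,1)$, up to an error in total variation that is smaller than every power of $1/K$. The array has $K^{O(1)}$ entries, and the total error is $o(1)$.

Next draw a Haar orthogonal matrix $O$ of order $D$, and apply it to the index $i$. This preserves the law of the Gaussian noise. The vector $\theta=\sqrt D\,Ov/|v|$ is uniform on the sphere of radius $\sqrt D$. As $D\leq K$, it satisfies the hypotheses of Lemma \ref{member} with probability tending to one. Moreover,
$$\frac{|v|}{\sqrt D\log K}=\frac{m^{-J'/2}}{\log K}=\epsilon\sqrt\Lambda.$$
Given the clique and $O$, and up to $o(1)$ in total variation, we now hold a vector
$$Z\sim N(\epsilon\sqrt\Lambda\,w,\mathrm{Id}),$$
where $w=0$ under the null hypothesis and $w=w^{\theta,\ba}$ under the alternative.

\emph{Step 3: a regression sample.} Draw independent uniform points $U_1,\dots,U_{3n}$ in $[0,1]^d$. Let $M$ be the matrix whose rows are $\phi(U_t)=(\phi_{i,c,a}(U_t))_{i,c,a}$. For given $x$ and $a$, at most one pair $(i,c)$ has $\phi_{i,c,a}(x)\neq0$. Thus $|\phi(x)|^2\leq Cm^J$.

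The matrix Chernoff inequality \citep[Theorem 5.1.1]{tropp} implies that independent positive semidefinite matrices $A_t$ of order $p$ and operator norm at most $u$ satisfy $\E\|\sum A_t\|\leq2\|\sum\E A_t\|+u\log p$. Take $A_t=\phi(U_t)\phi(U_t)^\top$. By \eqref{choice},
$$
\frac{\E\|M\|^2}\Lambda\leq\frac{6n\Gamma+Cm^J\log K}\Lambda\leq6K^{-\eta}+CK^{d_*+\eta-2\gamma}\log K\to0.
$$
So $\|M\|^2\leq\Lambda$ with probability tending to one. If this fails, we stop and answer arbitrarily. Otherwise, draw $Z'\sim N(0,\mathrm{Id}-MM^\top/\Lambda)$ independently of $Z$, and put
$$Y=\Lambda^{-1/2}MZ+Z'.$$
Given the points, $Y\sim N(\epsilon Mw,\mathrm{Id})$. By \eqref{linear}, and up to $o(1)$ in total variation, the pairs $(U_t,Y_t)$ are an iid regression sample with $N(0,1)$ errors. The regression function is $0$ under the null hypothesis and $\epsilon h$ under the alternative.

\emph{Step 4: a sample from a density.} Keep $U_t$ if $Y_t>0$. A point at $x$ is kept with probability $1/2$ under the null hypothesis, and $\Phi(\epsilon h(x))=1/2+o(1)$ under the alternative. So at least $n$ points are kept, with probability tending to one. Up to $o(1)$ in total variation, the first $n$ of them are iid with density $1$ or $f^{(1)}$, respectively. Both densities belong to $\mathcal F$.

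\emph{Step 5: the test.} Compute $\hat f$ from these points, and truncate it to $[-L,L]$. By Markov's inequality, its distance to the underlying density is $o_P(\epsilon)$. By Lemma \ref{member}, $\|\hat f-1\|_2$ is then $o_P(\epsilon)$ under the null hypothesis, and at least $c_2\epsilon-o_P(\epsilon)$ under the alternative. The average of $(\hat f-1)^2$ over $\lceil K^{4\gamma+1}\rceil$ new uniform points estimates $\|\hat f-1\|_2^2$ to within $o_P(\epsilon^2)$. Reject when this average exceeds $c_2^2\epsilon^2/2$. Both error probabilities tend to $0$, and every step takes time $m^{O(1)}$. This contradicts H1.

For regression, omit Step 4, apply the estimator to the first $n$ pairs, and use $\|\hat f\|_2$ in Step 5. Lemma \ref{member} shows that $\epsilon h$ belongs to the class and has norm at least $c_2\epsilon$.

\bigskip
\noindent\textit{Proof of Corollary \ref{main}}

Theorem \ref{upper} gives $\alpha_{\rm poly}\geq r(\max\{1,d_*\})$, and \eqref{minimax} gives $\alpha_{\rm poly}\leq r(1)$. Theorem \ref{lower} supplies the remaining inequality in 1). If $d\geq3$ and $\beta\geq d$, then $d_*<3/2$, so the condition of 1) holds for $\gamma=1$.

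In 2), only the case $\beta<2d-1$ remains. Choose $\beta'\in(\beta,2d-1)$ so close to $2d-1$ that the corresponding value $d_*'$ satisfies $1<d_*'<\min\{d/2,2\gamma\}$. The densities constructed for $\beta'$ have $\|G_\ba-x_1\|_{(\beta')}\to0$, and so they also belong to the class with smoothness $\beta$. The proof of Theorem \ref{lower} then gives $\alpha_{\rm poly}\leq r(d_*')<r(1)$.

\bigskip
\noindent\textit{Proof of Theorem \ref{degree}}

Choose $\eta>0$ with $\alpha(2\gamma+d_*-2\eta)>2\gamma$, and choose $\omega$ and $J$ as in Lemma \ref{gram}. Given $n$, let $R$ be the smallest even integer with $n\leq K^{2\gamma+d_*-2\eta}$. Then $n^{-\alpha}=o(\epsilon^2)$.

Let the $\theta_i$ be independent random signs, and let the $\ba_j(c)$ be independent and uniform on $\mathcal A$. Put $w=w^{\theta,\ba}$ and $u=f^{(2)}-1$. By \eqref{linear}, $u$ is the image of $w$ under a fixed linear map of norm at most $\epsilon\sqrt\Gamma$. If $w'$ is an independent copy of $w$, then for $t\geq1$,
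$$
\|\E u^{\otimes t}\|_2^2\leq(\epsilon^2\Gamma)^t|\E w^{\otimes t}|^2=(\epsilon^2\Gamma)^t\,\E\langle w,w'\rangle^t.
$$
Now $\langle w,w'\rangle=\langle\theta,\theta'\rangle\prod_{j=1}^JN_j$, where $N_j$ is the number of labels at which $\ba_j$ and $\ba'_j$ agree. The factors are independent. By Khintchine's inequality, $\E|\langle\theta,\theta'\rangle|^t\leq(tD)^{t/2}$. Each $N_j$ is binomial with mean $k/m\leq1$, so its factorial moments are at most $1$, and $\E N_j^t\leq t^t$. Since $\sqrt D\leq m^{J'}$, \eqref{choice} gives
\begin{equation}\label{moments}
(2n)^t\|\E u^{\otimes t}\|_2^2\leq\big(2K^{-\eta}t^{J+1}\big)^t.
\end{equation}

Consider $2n$ observations. The likelihood ratio of the mixture with respect to the uniform law is $\E_{\theta,\ba}\prod_{i=1}^{2n}(1+u(X_i))$. Because $\int u\,d\mu=0$, expanding the product gives its Hoeffding decomposition. Its projection on the statistics of degree at most $2\Delta$ therefore has squared norm
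$$
1+\sum_{t=1}^{2\Delta}\binom{2n}t\|\E u^{\otimes t}\|_2^2.
$$
By \eqref{moments}, this is $1+o(1)$ if $(2\Delta)^{J+1}\leq K^{\eta/2}$. That holds for $\Delta\leq n^c$ when $c$ is small. Hence, for large $n$, every statistic $T$ of degree at most $2\Delta$ satisfies
\begin{equation}\label{adv}
\E_{\theta,\ba}\E_{f^{(2)}}T\leq2(\E_1T^2)^{1/2},
\end{equation}
where $\E_1$ refers to the uniform density.

Let $\hat f$ have degree at most $\Delta$, and write $\mathcal R=\mathcal R_n(\hat f)$. Compute it on the two halves of the sample, obtaining $\hat f_1$ and $\hat f_2$. The statistic $T=\langle\hat f_1-1,\hat f_2-1\rangle$ has degree at most $2\Delta$. Since $1\in\mathcal F$, independence gives $\E_1T^2\leq\mathcal R^2$. By Lemma \ref{member} and Jensen's inequality,
$$\E_{f^{(2)}}T=\|\E_{f^{(2)}}\hat f-1\|_2^2\geq(c_2\epsilon-\sqrt{\mathcal R})_+^2.$$
With \eqref{adv}, this yields $\mathcal R\geq c_2^2\epsilon^2/(1+\sqrt2)^2$, which exceeds $n^{-\alpha}$ for large $n$.

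\begin{thebibliography}{99}

\bibitem[Arias-Castro et al.(2018)]{aps} Arias-Castro, E., Pelletier, B. and Saligrama, V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. \textit{Journal of Nonparametric Statistics} Vol. 30, pp. 448--471.

\bibitem[Baraud and Birg\'e(2014)]{bb} Baraud, Y. and Birg\'e, L. (2014). Estimating composite functions by model selection. \textit{Ann. Inst. H. Poincar\'e Probab. Statist.} Vol. 50, pp. 285--314.

\bibitem[Berthet and Rigollet(2013)]{ber} Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. \textit{Conference on Learning Theory}.

\bibitem[Bickel and Ritov(1988)]{br} Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \textit{Sankhy\=a A} Vol. 50, pp. 381--393.

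\bibitem[Brennan and Bresler(2020)]{bre} Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. \textit{Conference on Learning Theory}.

\bibitem[Brennan et al.(2018)]{bbh} Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. \textit{Conference on Learning Theory}.

\bibitem[Buades et al.(2005)]{bcm} Buades, A., Coll, B. and Morel, J.-M. (2005). A review of image denoising algorithms, with a new one. \textit{Multiscale Modeling and Simulation} Vol. 4, pp. 490--530.

\bibitem[Cholaquidis et al.(2018)]{cfgk} Cholaquidis, A., Fraiman, R., Ghattas, B. and Kalemkerian, J. (2018). A combined strategy for multivariate density estimation. arXiv:1812.04343.

\bibitem[Comte et al.(2000)]{clr} Comte, G., Lion, J.-M. and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. \textit{Illinois Journal of Mathematics} Vol. 44, pp. 884--888.

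\bibitem[Damian et al.(2024)]{dam} Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. \textit{Conference on Learning Theory}.

\bibitem[van den Dries et al.(1994)]{dmm} van den Dries, L., Macintyre, A. and Marker, D. (1994). The elementary theory of restricted analytic fields with exponentiation. \textit{Annals of Mathematics} Vol. 140, pp. 183--205.

\bibitem[Fraiman et al.(1997)]{flm} Fraiman, R., Liu, R. and Meloche, J. (1997). Multivariate density estimation by probing depth. \textit{$L_1$-Statistical Procedures and Related Topics}, IMS Lecture Notes Vol. 31.

\bibitem[Hopkins(2018)]{hop} Hopkins, S. B. (2018). \textit{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University.

\bibitem[Horowitz and Mammen(2007)]{hm} Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. \textit{The Annals of Statistics} Vol. 35, pp. 2589--2619.

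\bibitem[Juditsky et al.(2009)]{jlt} Juditsky, A. B., Lepski, O. V. and Tsybakov, A. B. (2009). Nonparametric estimation of composite functions. \textit{The Annals of Statistics} Vol. 37, pp. 1360--1404.

\bibitem[Kolmogorov(1957)]{kol} Kolmogorov, A. N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \textit{Dokl. Akad. Nauk SSSR} Vol. 114, pp. 953--956.

\bibitem[Kunisky(2024)]{kun} Kunisky, D. (2024). Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing. arXiv:2403.07862.

\bibitem[Ma and Wu(2015)]{mw} Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. \textit{The Annals of Statistics} Vol. 43, pp. 1089--1116.

\bibitem[Schmidt-Hieber(2020)]{sh} Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \textit{The Annals of Statistics} Vol. 48, pp. 1875--1897.

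\bibitem[Stute and Werner(1991)]{stute} Stute, W. and Werner, U. (1991). Nonparametric estimation of elliptically contoured densities. \textit{Nonparametric Functional Estimation and Related Topics}, Ed. G. Roussas, pp. 173--190.

\bibitem[Tropp(2015)]{tropp} Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \textit{Foundations and Trends in Machine Learning} Vol. 8, pp. 1--230.

\bibitem[Zhang and Xia(2018)]{zx} Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. \textit{IEEE Transactions on Information Theory} Vol. 64, pp. 7311--7338.

\end{thebibliography}

\end{document}
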